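# A Short Proof of the Coreset Bound for End-to-end Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds fits a classifier together with a confusion layer for each worker. For the regularized form of this problem, Yang, Li, and Pedrycz state that their sampler, CrowdCore, compresses $M$ annotations in $\mathbb R^d$ into an $\varepsilon$-coreset of size $O(\varepsilon^{-2}\log M\,(d\log\log M+\log\frac1\delta))$. We give a short proof that uses neither the sensitivity sampling theorem nor VC-dimension. The logistic loss is an average of shifted ReLU functions, and the ReLU is positively homogeneous, so it is enough to approximate one bounded class of ReLU functions. The proof removes the factor $d\log\log M$, and for uniform sampling it also removes $\log M$. Our bound makes explicit three parameters that the original $O(\cdot)$ leaves unspecified, and we show that none of them can be omitted.

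## Introduction

A crowdsourced dataset often holds many labels per instance, which makes training on all of them expensive. A coreset replaces the annotations by a small weighted sample whose cost is nearly the same for every model. Yang, Li, and Pedrycz, cited below as YLP, study coresets for Coupled Cross-Entropy Minimization (CCEM) with norm and volume regularization. Their main result (YLP, Theorem 5) is that, with probability at least $1-\delta$, CrowdCore returns an $\varepsilon$-coreset of size

$$
O\!\left(\frac{\log M}{\varepsilon^2}\Big(d\log\log M+\log\frac1\delta\Big)\right). \tag{1}
$$

Their argument estimates the root of a transcendental equation, derives a ratio inequality in an appendix, applies a lemma of Tolochinsky, Jubran, and Feldman (2022), and sorts the annotations to bound their sensitivities. It then invokes the sampling theorem of Feldman and Langberg (2011), which also requires a VC-dimension bound for the weighted costs. We know of no other proof.

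Our proof replaces this chain by three short lemmas. The cost is bounded below. The sampling error of the cost is controlled by that of bounded ReLU functions. A random sample approximates all of those functions at once. The only imported results are four textbook inequalities about random signs. The contributions are as follows:

- We prove (1) for CrowdCore under the assumptions of YLP, with no restriction on the norm of the classifier. The confusion layers may be fixed or may vary with the query.
- The same proof gives a size independent of $d$, and independent of $M$ for uniform sampling. The sensitivity bound (YLP, Theorem 4) follows from the first lemma alone.
- We determine how (1) must be read. Its constant has to depend on the eigenvalue bound $\xi$, the largest CrowdCore score $B$, and the number $k$ of varying layers. With a constant independent of any one of them, the statement is false.

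## Related Works

**End-to-end Learning from Crowds.** Rodrigues and Pereira (2018) train worker-specific layers jointly with a classifier. Ibrahim, Nguyen, and Fu (2023) analyze the identifiability of CCEM and its volume regularization. The coreset problem, the assumptions, and the CrowdCore algorithm considered here are due to YLP.

**Coresets.** Tolochinsky, Jubran, and Feldman (2022) give the sorted sampling scheme on which CrowdCore is modeled. Samadian et al. (2020) show that regularization makes all sensitivities small enough for uniform sampling, and our Lemma 1 is a version of their observation for CCEM. Alishahi and Phillips (2024) obtain dimension-free coresets through Rademacher complexity. The closest work in method is Alishahi et al. (2026), which analyzes weighted sampling by symmetrization, contraction, and moment bounds. Our Lemma 3 follows the pattern of these two papers. Their classification bounds concern one loss function common to all points, whereas the CCEM loss changes with the worker and with the query.

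**Reduction to the ReLU.** Mai, Musco, and Rao (2021) and Alishahi et al. (2026) treat the logistic loss as a ReLU plus a bounded remainder. We use its exact representation as a smoothed ReLU, which is classical (Chen and Mangasarian 1996). Passing a sampling guarantee from a simple class to its mixtures is also a known idea, used for kernel density estimates by Joshi et al. (2011).

## Preliminaries

### End-to-end Learning from Crowds

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. Put $\phi(t)=\log(1+e^t)$, with $\phi(-\infty)=0$. The input is a set $P$ of $M\ge3$ annotations by $R$ workers. An annotation $p$ consists of an instance $\boldsymbol x_p\in\mathbb R^d$, a label $y_p\in\{1,-1\}$, and a worker $r$. The confusion layer of worker $r$ is

$$
\boldsymbol A_r=\begin{bmatrix}a_r&1-b_r\\1-a_r&b_r\end{bmatrix},\qquad a_r,b_r\in[0,1].
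$$

Set $(\alpha_p,\beta_p)=(a_r,1-b_r)$ if $y_p=1$, and $(\alpha_p,\beta_p)=(b_r,1-a_r)$ if $y_p=-1$. The eigenvalues of $\boldsymbol A_r$ are $1$ and $\lambda_p=\alpha_p-\beta_p=a_r+b_r-1$. With $t_p=-y_p\boldsymbol w^\top\boldsymbol x_p$, the regularized cost (YLP, Eq. (11)) is

$$
c_p=\|\boldsymbol w\|-\log\lambda_p^2+\phi(t_p)-\log(\alpha_p+\beta_pe^{t_p}). \tag{2}
$$

The two assumptions of YLP are in force throughout.

**Assumption 1.** *Every instance satisfies $\|\boldsymbol x_p\|\le1$.*

**Assumption 2.** *For a given $\xi\in(0,1)$, every confusion layer has smallest eigenvalue at least $\xi$. Hence $\xi\le\lambda_p\le\alpha_p\le1$.*

### Coreset Construction by Sampling

CrowdCore reads the layers as input, while the coreset definition of YLP quantifies over them. The following definition covers both uses.

**Definition 1 (Query).** *There are $k\ge0$ free layers. Each worker either has a fixed layer or is assigned one of the free layers. A query consists of a vector $\boldsymbol w\in\mathbb R^d$ and a value, subject to Assumption 2, for each free layer.*

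Thus $k=0$ when all layers are given, $k=1$ when one variable layer is shared, and $k=R$ when all layers vary independently.

**Definition 2 ($\varepsilon$-coreset).** *Annotations $p_1,\dots,p_n$ with weights $u_1,\dots,u_n$ form an $\varepsilon$-coreset if, for every query,*

$$
\Big|\sum_{j=1}^n u_jc_{p_j}-\sum_{p\in P}c_p\Big|\le\varepsilon\sum_{p\in P}c_p .
$$

Repeated annotations can be merged by adding their weights. For a positive distribution $\pi$ on $P$, a *$\pi$-sample of size $n$* consists of independent draws $p_1,\dots,p_n\sim\pi$ with weights $u_j=1/(n\pi(p_j))$.

> **Algorithm 1: CrowdCore (YLP).**
> **Input:** $P$, scores $q_p\in[0,\infty)$, and a size $n$.
> 1. Let $m(p)\in\{1,\dots,M\}$ be the rank of $p$ in increasing order of score.
> 2. Put $s_p=(q_p+1)/m(p)$ and $S=\sum_p s_p$.
> 3. Return a $\pi$-sample of size $n$, where $\pi(p)=s_p/S$.

YLP multiply every $s_p$ by a common constant, which does not change the output. Their score, called $b_Ab_x$ in their Eqs. (12)–(14), is computed once from given values of the layers:

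$$
q_p=\frac{\log[\lambda_p^2(2-\alpha_p-\beta_p)/2]}{\log[\lambda_p^2\beta_p]}\Big(2-\frac1{\log\lambda_p}\Big)\big(2+\|\boldsymbol x_p\|^2\big). \tag{3}
$$

It is nonnegative wherever it is defined, and our upper bounds use nothing else about it. We write $B=\max_pq_p$.

### Standard Inequalities

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

- **Symmetrization** (van der Vaart and Wellner 1996, Lemma 2.3.1). Let $p_1,\dots,p_n$ be i.i.d. on a finite set and independent of the signs. For a uniformly bounded class $\mathcal F$ and $\eta>0$,
$$
\mathbb E\exp\Big(\eta\sup_{f\in\mathcal F}\Big|\sum_j\big(f(p_j)-\mathbb Ef(p_j)\big)\Big|\Big)\le\mathbb E\exp\Big(2\eta\sup_{f\in\mathcal F}\Big|\sum_j\sigma_jf(p_j)\Big|\Big).
$$
- **Contraction** (Ledoux and Talagrand 1991, Theorem 4.12). For bounded $H\subset\mathbb R^n$,
$$
\mathbb E\sup_{\boldsymbol a\in H}\Big|\sum_j\sigma_j(a_j)_+\Big|\le2\,\mathbb E\sup_{\boldsymbol a\in H}\Big|\sum_j\sigma_ja_j\Big|.
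$$
- **Doob's inequality** (Doob 1953). For $\boldsymbol a\in\mathbb R^n$, we have $\mathbb E\max_m|\sum_{j\le m}\sigma_ja_j|\le2\|\boldsymbol a\|$.
- **Bounded differences** (McDiarmid 1989). If flipping $\sigma_j$ changes $W(\sigma)$ by at most $a_j$ for each $j$, then $\mathbb Ee^{\eta W}\le\exp(\eta\,\mathbb EW+\eta^2\|\boldsymbol a\|^2/8)$ for all $\eta>0$.

## Lower Bound

This section shows what the constant in (1) must depend on. The proof of the main results does not use it.

**Proposition 1.** *The bound (1) for CrowdCore is false if its constant is required to be independent of $k$, of $B$, or of $\xi$.*

*Proof.* Take $d=1$ and $\varepsilon=\delta=1/3$, so that (1) is $O(\log M\log\log M)$. We use only the classifier $\boldsymbol w=\boldsymbol 0$ and symmetric layers $a_r=b_r=(1+\lambda)/2$, for which $c_p=\log(2/\lambda^2)$. By (3), the ratio $q_p/(2+\|\boldsymbol x_p\|^2)$ tends to $\infty$ as $\lambda\to1$ and to $2$ as $\lambda\to0$. Both limits are unchanged if the first factor of (3) is inverted, as in YLP, Eq. (18).

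**Case (a): Dependence on $k$.** Let $\xi=1/2$, and give each annotation its own worker and free layer, so $k=M$. Compute the scores at $\lambda=1/2$, so that $B$ is bounded. Suppose a coreset has support $Q$. It gives the same estimate for the query with $\lambda=1$ everywhere and for the query with $\lambda=1$ on $Q$ and $\lambda=1/2$ elsewhere. The true totals are $M\log2$ and $(3M-2|Q|)\log2$. Hence $\frac23(3M-2|Q|)\le\frac43M$, which gives $|Q|\ge M/2$.

**Case (b): Dependence on $B$.** Let $k=0$ and $\xi=1/2$. Give $M-1$ annotations $\lambda=1/2$, and let $\lambda\to1$ for the remaining one. For any fixed $n$, with probability tending to $1$, only that annotation is drawn. The estimate then tends to $\log2$, while the true total is at least $M\log2$.

**Case (c): Dependence on $\xi$.** Let $k=0$. Choose $\lambda_0$ so that the ratio above lies in $[1.9,2.1]$ for all $\lambda\le\lambda_0$. Give $M-1$ annotations $\boldsymbol x_p=\boldsymbol 0$ and $\lambda=\lambda_0$. Give the remaining one $\|\boldsymbol x_p\|^2=1/2$ and $\lambda=\xi\le\lambda_0$. Then $B\le6$, and that annotation has rank $M$ and probability at most $7/M$. A sample of size $n\le M/14$ misses it with probability at least $1/2$. On this event the estimate is at most $MS\log(2/\lambda_0^2)$, which stays bounded as $\xi\to0$, while the true total diverges. □

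## Coresets with Volume Regularization

### Main Results

Put $L=3\log_2(2/\xi)$.

**Theorem 1 (Sensitivity).** *For every annotation $p$ and every query,*

$$
\frac{c_p}{\sum_{p'\in P}c_{p'}}\le\frac LM\le\frac{L(q_p+1)}{m(p)} .
$$

*In particular, the total sensitivity is at most $L$.*

**Theorem 2 (Coreset).** *Let $\varepsilon,\delta\in(0,1)$, and suppose that $\pi(p)\ge1/(\kappa M)$ for all $p\in P$. A $\pi$-sample of size*

$$
n\ge\frac{64(L+4)^2\kappa}{\varepsilon^2}\Big(32(2k+1)+\log\frac1\delta\Big) \tag{4}
$$

*is an $\varepsilon$-coreset with probability at least $1-\delta$. For uniform sampling one may take $\kappa=1$. For CrowdCore one may take $\kappa=S\le(1+B)(1+\log M)$.*

**Remark 1.** For given $\xi$ and $B$, CrowdCore therefore needs only

$$
O\!\left(\frac{\log M}{\varepsilon^2}\Big(k+1+\log\frac1\delta\Big)\right)
$$

draws. This gives (1) for every constant $k$, and more generally whenever $k=O(d\log\log M)$. With fixed layers, the number of workers is unrestricted. Case (a) shows that linear growth in $k$ is unavoidable.

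### Proofs of Main Results

Let $\Gamma=3\log(1/\xi)$, so that $L=3+\Gamma/\log2$. Define

$$
\gamma_p=-\log(\lambda_p^2\alpha_p)\in[0,\Gamma],\qquad T_p=\log(\alpha_p/\beta_p)\in(0,\infty].
$$

Factoring $\alpha_p$ out of the last logarithm in (2) gives

$$
c_p=\|\boldsymbol w\|+\gamma_p+\phi(t_p)-\phi(t_p-T_p). \tag{5}
$$

**Lemma 1 (All costs are comparable).** *Let $h=\max\{\|\boldsymbol w\|,\log2\}$. Then $h\le c_p\le Lh$.*

*Proof.* Since $\phi$ is nonnegative and increasing, and $\phi(t_p)\le\log2+\|\boldsymbol w\|$, Eq. (5) gives

$$
\|\boldsymbol w\|\le c_p\le2\|\boldsymbol w\|+\Gamma+\log2\le Lh .
$$

The function $\phi(t)-\phi(t-T_p)$ has derivative in $[0,1]$, and $|t_p|\le\|\boldsymbol w\|$. So $c_p$ is at least its value at $\boldsymbol w=\boldsymbol 0$, which is $\log2-\log[\lambda_p^2(\alpha_p+\beta_p)]$. This is at least $\log2$, because $\lambda_p^2(\alpha_p+\beta_p)\le\lambda_p(2-\lambda_p)\le1$. □

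Theorem 1 follows at once.

We next define the ReLU class. Split $P$ into $J=2k+1$ ordered blocks, some of which may be empty. One block contains all annotations with fixed layers, in decreasing order of $T_p$. The other annotations are grouped by free layer and label, in any order, so $T_p$ and $\gamma_p$ are constant on each of these groups. For every query, $T_p$ is therefore non-increasing along each block.

Put $\bar\gamma_p=\gamma_p$ on the first block and $\bar\gamma_p=\Gamma$ on the others. The vectors

$$
\boldsymbol z_p=(-y_p\boldsymbol x_p,\ 1,\ \bar\gamma_p/\Gamma)\in\mathbb R^{d+2}
$$

do not depend on the query and have norm at most $\sqrt3$. Let $\mathcal V$ be the set of functions $v:P\to[0,1]$ that are non-increasing along each block, and let

$$
\mathcal G=\big\{\,p\mapsto(\boldsymbol\theta^\top\boldsymbol z_p-v(p))_+\ :\ \|\boldsymbol\theta\|\le1,\ v\in\mathcal V\,\big\}.
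$$

For a $\pi$-sample, put $\omega_j=1/(M\pi(p_j))$. Define the sampling error of $f:P\to\mathbb R$, which is linear in $f$, and its largest value on $\mathcal G$:

$$
D(f)=\frac1n\sum_{j=1}^n\omega_jf(p_j)-\frac1M\sum_{p\in P}f(p),\qquad \Delta=\sup_{g\in\mathcal G}|D(g)| .
$$

**Lemma 2 (Reduction to the ReLU).** *For every query, $|D(c)|\le(L+4)h\Delta$.*

*Proof.* We bound the four terms of (5). The constant $1$ lies in $\mathcal G$, with $\boldsymbol\theta=(\boldsymbol 0,1,0)$ and $v=0$. So does $\gamma/\Gamma$, with $\boldsymbol\theta=(\boldsymbol 0,0,1)$ and $v=(\bar\gamma-\gamma)/\Gamma$, which is constant on each block. The first two terms thus contribute at most $(\|\boldsymbol w\|+\Gamma)\Delta$.

Let $\zeta$ be a standard logistic variable, that is, $\Pr(\zeta\le s)=\phi'(s)$. Then

$$
\mathbb E_\zeta(t-\zeta)_+=\int_{-\infty}^t\Pr(\zeta\le s)\,ds=\phi(t),\qquad \mathbb E_\zeta|\zeta|=2\phi(0)=2\log2. \tag{6}
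$$

Fix $\zeta\ne0$, and put $\rho=\|\boldsymbol w\|+|\zeta|$ and $\boldsymbol\theta=(\boldsymbol w,-\zeta,0)/\rho$. Then $\|\boldsymbol\theta\|\le1$ and $\boldsymbol\theta^\top\boldsymbol z_p=(t_p-\zeta)/\rho\le1$. Therefore

$$
(t_p-\zeta)_+=\rho\,(\boldsymbol\theta^\top\boldsymbol z_p)_+,\qquad
(t_p-T_p-\zeta)_+=\rho\,\big(\boldsymbol\theta^\top\boldsymbol z_p-\min\{T_p/\rho,1\}\big)_+ .
$$

Each of these functions of $p$ is $\rho$ times a member of $\mathcal G$, so its sampling error is at most $\rho\Delta$ in absolute value. Averaging over $\zeta$ by (6), each of the last two terms of (5) contributes at most $(\|\boldsymbol w\|+2\log2)\Delta$. In total,

$$
|D(c)|\le(3\|\boldsymbol w\|+\Gamma+4\log2)\Delta\le(L+4)h\Delta. \qquad\square
$$

**Lemma 3 (Sampling the ReLU class).** *If $\pi(p)\ge1/(\kappa M)$ for all $p$, and $0<\tau\le1$, then*

$$
\Pr(\Delta>\tau)\le\exp\Big(32J-\frac{n\tau^2}{64\kappa}\Big).
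$$

*Proof.* Fix the sample. Put $U=\sum_j\omega_j^2$ and $W=\sup_{g\in\mathcal G}|\sum_j\sigma_j\omega_jg(p_j)|$. Since $\omega_j>0$, contraction gives

$$
\mathbb E_\sigma W\le2\,\mathbb E_\sigma\Big\|\sum_j\sigma_j\omega_j\boldsymbol z_{p_j}\Big\|+2\,\mathbb E_\sigma\sup_{v\in\mathcal V}\Big|\sum_j\sigma_j\omega_jv(p_j)\Big| .
$$

The first expectation is at most $\sqrt{3U}$, by its second moment.

For the second, list the draws from each block in the order of that block. We have $v(p)=\int_0^1\mathbb I(v(p)>s)\,ds$, and each set $\{v>s\}$ meets each block in an initial segment. So the supremum is at most the sum, over blocks, of the largest absolute partial sum of the $\sigma_j\omega_j$ in that block. Let $U_i$ be the part of $U$ that comes from block $i$. By Doob's inequality and Cauchy–Schwarz, the second expectation is at most $\sum_i2\sqrt{U_i}\le2\sqrt{JU}$. Hence $\mathbb E_\sigma W\le8\sqrt{JU}$.

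Since $0\le g\le\sqrt3$ for $g\in\mathcal G$, flipping $\sigma_j$ changes $W$ by at most $2\sqrt3\,\omega_j$. Take $\eta=\tau/(32\kappa)$. Bounded differences and the AM–GM inequality give

$$
\mathbb E_\sigma e^{2\eta W}\le\exp\big(16\eta\sqrt{JU}+6\eta^2U\big)\le\exp\big(32J+8\eta^2U\big).
$$

Now average over the sample. The $\omega_j$ are independent, with $\omega_j\le\kappa$ and $\mathbb E\omega_j=1$. Thus $\mathbb E\omega_j^2\le\kappa$ and $8\eta^2\omega_j^2\le1$. From $e^x\le1+2x$ on $[0,1]$ we get

$$
\mathbb Ee^{8\eta^2U}\le(1+16\eta^2\kappa)^n\le e^{16n\eta^2\kappa}.
$$

Finally, $\mathbb E[\omega_jg(p_j)]=\frac1M\sum_pg(p)$. Markov's inequality and symmetrization, applied to the functions $g/(M\pi)$, yield

$$
\Pr(\Delta>\tau)\le e^{-\eta n\tau}\,\mathbb Ee^{2\eta W}\le\exp\big(32J+16n\eta^2\kappa-\eta n\tau\big)=\exp\Big(32J-\frac{n\tau^2}{64\kappa}\Big). \qquad\square
$$

*Proof of Theorem 2.* Take $\tau=\varepsilon/(L+4)$. By (4) and Lemma 3, $\Delta\le\tau$ with probability at least $1-\delta$. On this event, Lemmas 2 and 1 give, for all queries simultaneously,

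$$
\Big|\sum_ju_jc_{p_j}-\sum_pc_p\Big|=M|D(c)|\le\varepsilon Mh\le\varepsilon\sum_pc_p .
$$

For CrowdCore, $1/M\le s_p\le(1+B)/m(p)$. Hence $\pi(p)\ge1/(SM)$ and $S\le(1+B)(1+\log M)$. □

## Conclusion

The coreset theorem for regularized binary CCEM follows from two properties of the cost. It is at least $\max\{\|\boldsymbol w\|,\log2\}$, and it is a signed mixture of bounded ReLU functions with total mass of the same order. The only property of CrowdCore that the proof needs is a lower bound on its sampling probabilities. This yields the bound of YLP with its necessary parameters explicit and without the dimension.

## References

Alishahi, M.; Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Alishahi, M.; and Phillips, J. M. 2024. No dimensional sampling coresets for classification. In *Proceedings of the 41st International Conference on Machine Learning*, 1008–1049.

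Chen, C.; and Mangasarian, O. L. 1996. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5: 97–138.

Doob, J. L. 1953. *Stochastic Processes*. Wiley.

Feldman, D.; and Langberg, M. 2011. A unified framework for approximating and clustering data. In *Proceedings of the 43rd Annual ACM Symposium on Theory of Computing*, 569–578.

Ibrahim, S.; Nguyen, T.; and Fu, X. 2023. Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. In *Proceedings of the 11th International Conference on Learning Representations*.

Joshi, S.; Kommaraji, R. V.; Phillips, J. M.; and Venkatasubramanian, S. 2011. Comparing distributions and shapes using the kernel distance. In *Proceedings of the 27th Annual Symposium on Computational Geometry*.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

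Mai, T.; Musco, C.; and Rao, A. B. 2021. Coresets for classification – simplified and strengthened. arXiv:2106.04254.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Rodrigues, F.; and Pereira, F. C. 2018. Deep learning from crowds. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*, 1611–1618.

Samadian, A.; Pruhs, K.; Moseley, B.; Im, S.; and Curtin, R. 2020. Unconditional coresets for regularized loss minimization. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*, 482–492.

Tolochinsky, E.; Jubran, I.; and Feldman, D. 2022. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. In *Proceedings of the 39th International Conference on Machine Learning*, 21520–21547.

van der Vaart, A. W.; and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.

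Yang, H.; Li, Z.; and Pedrycz, W. On coresets for end-to-end learning from crowds. Cited as YLP.
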